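# Accelerated Low-Rank Matrix Estimation with an Order-Optimal Initialization Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a loss over positive semidefinite (PSD) matrices of rank at most $r$. The minimizer $U^*U^{*\top}$ is assumed to have rank $r$ and to stay optimal when the rank bound is raised by one. Zhou, Cao and Gu (2020) proved an accelerated rate for factored gradient descent from a very small neighborhood of $U^*$. We ask how large the neighborhood can be.

Suppose the loss has condition number $\kappa$ on PSD matrices of rank at most $m$, where $m\ge2r$. We give a method that uses $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients and partial eigendecompositions, starting at Procrustes distance up to $\frac1{250}\sigma_r(U^*)\sqrt{(m-2r+1)/\kappa}$. For large $m$, this ball can contain spurious stationary points of the factored objective. For $3r\le m\le\kappa r/100$ the radius is optimal up to an absolute constant. Indeed, from distance $9\sigma_r(U^*)\sqrt{m/\kappa}$, every algorithm that queries PSD matrices needs a number of queries exponential in the dimension.

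A second method uses only rank-$r$ factored gradients. Under a rank-$2r$ condition, and for $\kappa$ above a large absolute constant, it accelerates from any distance below $\sigma_r(U^*)\sqrt{8\kappa/(\kappa^2+6\kappa+1)}$. This threshold is exact for $r=1$.

## 1 Introduction

This paper concerns the problem
$$\min_{M\succeq0,\ \operatorname{rank}(M)\le r}\mathcal L(M)\tag{1.1}$$
over $d\times d$ matrices, and its factored form $\mathcal G(U)=\mathcal L(UU^\top)$ with $U\in\mathbb R^{d\times r}$. The loss is $\mu$-strongly convex and $L$-smooth on low-rank matrices. Let $M^*=U^*U^{*\top}$ be the solution, and write
$$\kappa=\frac L\mu,\qquad\lambda=\sigma_r^2(U^*),\qquad\tau=\frac{\sigma_1(U^*)}{\sigma_r(U^*)},\qquad S=\nabla\mathcal L(M^*),$$
$$\widehat\kappa=\frac{L+\|S\|_2/\sigma_1^2(U^*)}\mu,\qquad\widetilde\kappa=\frac{L+\|S\|_2/\lambda}\mu\le\tau^2\widehat\kappa .$$

The main theorem of Zhou et al. (2020) gives their method, AFGD, an iteration complexity of $O(\tau^3\sqrt{\widehat\kappa}\log(1/\epsilon))$. It requires a starting point within distance of order $\tau^{-9}\widehat\kappa^{-3/2}\sigma_r(U^*)$ of the solution. Acceleration matters most when $\kappa$ is large, which is when this requirement is most severe. Two obstacles stand in the way of a much larger radius.

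- For every $r$, the function $\mathcal G$ can have a spurious stationary point at distance about $\sqrt{8/\kappa}\,\sigma_r(U^*)$. A method that only follows $\nabla\mathcal G$ stalls there.
- A method that updates $M$ directly can leave such a point. However, momentum and projection may raise the rank of its iterates until the assumptions on $\mathcal L$ no longer apply.

We address both with one device. We add a penalty on the trace of $M$ outside the current estimate of its column space, run Nesterov's method, and then update the estimate. Our contributions are the following. All assume that $M^*$ has rank $r$ and is also optimal among PSD matrices of rank at most $r+1$.

1. **A radius that grows with the rank in the assumption.** Suppose the loss has condition number $\kappa$ up to rank $m\ge2r$. Algorithm 1 converges in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations from a radius of order $\sqrt{(m-2r+1)/\kappa}\,\sigma_r(U^*)$, and its iterates have rank at most $m$. Neither $\tau$ nor $\|S\|_2$ appears in the rate or the radius (Theorem 4.1).
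2. **A matching lower bound.** For $3r\le m\le\kappa r/100$, no algorithm with subexponentially many PSD queries can enlarge this radius by more than an absolute constant factor (Theorem 4.5).
3. **A factored version.** Algorithm 2 uses the same oracle as AFGD and has rate $\sqrt{\widetilde\kappa}$. Its radius is of order $\sigma_r(U^*)/\kappa$ under rank-$r$ conditions with a Lipschitz gradient, and of order $\sigma_r(U^*)/\sqrt\kappa$ under a rank-$2r$ condition. The latter radius is exact for $r=1$ and large $\kappa$ (Theorems 4.3 and 4.5).

### 1.1 Comparison with Existing Results

**Table 1.** Local guarantees, omitting constants and logarithms. Radii are Procrustes distances in units of $\sigma_r(U^*)$ unless stated otherwise. The hypotheses differ between rows; ours are defined in Section 2.

| Method | Iterations | Radius |
|---|---|---|
| FGD (Bhojanapalli et al., 2016) | $\tau^2\widehat\kappa$ | $\tau^{-2}\kappa^{-1}$ |
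| AGD-AC (Li and Lin, 2017) | $\tau^2\sqrt{dr\widehat\kappa}$ | shrinks with $d$ |
| AFGD (Zhou et al., 2020) | $\tau^3\sqrt{\widehat\kappa}$ | $\tau^{-9}\widehat\kappa^{-3/2}$ |
| ScaledGD (Tong et al., 2021), $S=0$ | $\kappa$ | $\kappa^{-1/2}$, in a scaled metric |
| **Algorithm 2**, condition (B) | $\sqrt{\widetilde\kappa}$ | $\kappa^{-1}$ |
| **Algorithm 2**, condition (A) | $\sqrt{\widetilde\kappa}$ | $\kappa^{-1/2}$ |
| **Algorithm 1**, condition $(\mathrm R_m)$, $m\ge3r$ | $\sqrt\kappa$ | $\sqrt{m/\kappa}$ |

The closest work on the radius is Bi, Zhang and Lavaei (2022). For general losses with a rank-$2r$ isometry property, they prove a Polyak–Łojasiewicz inequality within distance about $1.82\,\sigma_r(U^*)/\sqrt\kappa$. They obtain non-accelerated convergence when $\|U_0U_0^\top-M^*\|_F<4(\sqrt2-1)\lambda/(\kappa+1)$.

Zhang and Zhang (2020) characterize the points that can be stationary for a quadratic loss. Our Lemma B.1(c) adapts their angle argument. Our hard instances build on the extremal quadratics in that paper and in Zhang, Sojoudi and Lavaei (2019).

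### 1.2 Additional Related Work

Penalizing the part of a matrix outside an estimated subspace is an established idea. It appears in truncated nuclear norms (Hu et al., 2013), multi-stage convex relaxation (Bi, Pan and Sun, 2017), and recovery with subspace priors (Eftekhari et al., 2018).

Keeping iterates sparse by decreasing a penalty gradually goes back to Xiao and Zhang (2013), with an accelerated version by Lin and Xiao (2015). Garber (2019) shows that accelerated projected gradient has low-rank projections near a solution whose gradient has a spectral gap. We need no such gap and allow $S=0$.

Xu et al. (2024) prove acceleration for plain matrix factorization. Feng and Yuan (2026) prove local accelerated rates for $C^2$ functions satisfying a Polyak–Łojasiewicz inequality. Our treatment of nonconvexity in Lemma B.4 is related to quasar-convexity (Hinder et al., 2020).

## 2 Notation and Preliminaries

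The loss $\mathcal L$ is continuously differentiable on symmetric matrices. An unsubscripted matrix norm is the Frobenius norm. Let $\mathcal P_k$ be the set of PSD matrices of rank at most $k$. We write $[X]_+$ for the projection of $X$ onto the PSD cone, and $P^\perp=I-P$ for an orthogonal projector $P$. Define
$$h(M)=\mathcal L(M)-\mathcal L(M^*),\qquad D(U,V)=\min_{O^\top O=I}\|UO-V\|,\qquad\Phi(P)=\|P^\perp U^*\|^2=\langle P^\perp,M^*\rangle .$$
A factor $U$ is $\epsilon$-optimal if $h(UU^\top)\le\epsilon$. If the range of $P$ contains that of $U$, then $\Phi(P)\le D(U,U^*)^2$.

**Definition 2.1.** Let $\mathcal B(X,Y)=\mathcal L(X)-\mathcal L(Y)-\langle\nabla\mathcal L(Y),X-Y\rangle$, and consider
$$\tfrac\mu2\|X-Y\|^2\le\mathcal B(X,Y)\le\tfrac L2\|X-Y\|^2.\tag{2.1}$$

- Condition $(\mathrm R_m)$: (2.1) holds for all $X,Y\in\mathcal P_m$.
- Condition (A): (2.1) holds for all $X,Y\succeq0$ with $\operatorname{rank}(X+Y)\le2r$.
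- Condition (B): $(\mathrm R_r)$ holds, and $\nabla\mathcal L$ is $L$-Lipschitz on $\mathcal P_r$.

Condition (A) lies between $(\mathrm R_r)$ and $(\mathrm R_{2r})$. For least squares it is the rank-$2r$ restricted isometry property on symmetric matrices. Condition (B) is the curvature hypothesis of Li and Lin (2017). Zhou et al. (2020) state only $(\mathrm R_r)$, so each of our theorems assumes more than their displayed hypotheses.

**Assumption 2.2** (in force throughout). $M^*$ has rank $r$ and minimizes $\mathcal L$ over $\mathcal P_{r+1}$.

This holds when a rank-$r$ matrix minimizes $\mathcal L$ over the PSD cone, as Li and Lin assume. Local strong convexity needs some condition of this kind. For example, with $r=1$ and $\mathcal L(M)=\frac12\|M-I\|^2$, every unit vector minimizes $\mathcal G$.

Assumption 2.2 gives $S\succeq0$ and $SU^*=0$. Hence, whenever (2.1) applies to the pair $(M,M^*)$,
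$$\langle S,M\rangle+\tfrac\mu2\|M-M^*\|^2\le h(M)\le\langle S,M\rangle+\tfrac L2\|M-M^*\|^2.\tag{2.2}$$
Since $(M^*)^2\succeq\lambda M^*$, we also have
$$\lambda\Phi(P)\le\|P^\perp M^*\|^2.\tag{2.3}$$

## 3 The Proposed Algorithms

Both methods work in stages. A stage fixes a rank-$r$ projector $P$ and applies Nesterov's scheme (Nesterov, 2004) to $\mathcal L(M)+\beta\langle P^\perp,M\rangle$. The penalty offsets the negative eigenvalues of $\nabla\mathcal L$, at a cost of $\beta\Phi(P)$ in objective value.

**Algorithm 1** (subspace-penalized accelerated gradient)

*Input:* $U_0$, a rank-$r$ projector $P_0$ with $P_0U_0=U_0$, bounds $R$ and $\Delta$, the rank $m$, and a stage count $J$.

1. Set $n=\lfloor(m-2r)/6\rfloor+1$, $\alpha=\kappa^{-1/2}$ and $X=U_0U_0^\top$.
2. For $j=0,\dots,J-1$:
   - Set $\Delta_j=2^{-j}\Delta$ and $\beta=9\sqrt{L\Delta_j/n}$.
   - If $\beta\ge324LR^2/n$, take $P=P_0$. Otherwise let $P$ project onto $r$ leading eigenvectors of $X$.
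   - Set $Z=X$, and repeat $\lceil3\sqrt\kappa\rceil$ times:
$$Y=\frac{X+\alpha Z}{1+\alpha},\qquad W=(1-\alpha)Z+\alpha Y,\qquad G=\nabla\mathcal L(Y)+\beta P^\perp,$$
$$X\leftarrow[Y-G/L]_+,\qquad Z\leftarrow[W-G/(\alpha L)]_+ .$$
3. Return a factor of the best rank-$r$ approximation of $X$.

The loop contains no rank truncation. We will show that the penalty alone keeps both projections at rank at most $r+3(n-1)$.

The second method stays on rank-$r$ matrices. Given a full-rank factor with thin SVD $U=Q\Sigma O^\top$, put $P=QQ^\top$ and $\sigma=\sigma_r(U)$. We use coordinates $x=(A,B)$, where $A$ is a symmetric $r\times r$ matrix and $B\in\mathbb R^{d\times r}$ satisfies $Q^\top B=0$. The norm is $\|x\|^2=\|A\|^2+2\|B\|^2$. For $A\succ0$, let
$$U(x)=QA^{1/2}+BA^{-1/2},\qquad M(x)=U(x)U(x)^\top=QAQ^\top+BQ^\top+QB^\top+BA^{-1}B^\top .$$
Every $M\in\mathcal P_r$ with $Q^\top MQ\succ0$ has this form. A stage approximately minimizes $F$ over $K$, where
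$$F(x)=\mathcal L(M(x))+\beta\langle P^\perp,M(x)\rangle,\qquad K=\{x:\|\Sigma^{-1}A\Sigma^{-1}-I\|\le\tfrac16,\ \|B\Sigma^{-1}\|\le2\rho\sigma\}.\tag{3.1}$$
Fix the constants $b=3\cdot10^4$, $q=1+1/(4b)$ and $\rho_0=5\cdot10^{-5}$. We have not optimized them.

**Algorithm 2** (factored version)

*Input:* $U_0$, parameters $\rho,\eta,\widetilde L,\Delta$, and a stage count $J$.

1. Set $\alpha=\sqrt{\mu/(12b\widetilde L)}$, $\chi_0=1+\Delta/(\mu\rho^2\sigma_r^4(U_0))$, and $\chi_j=1$ for $j\ge1$.
2. For $j=0,\dots,J-1$:
   - Form (3.1) from $U_j$ with $\beta=b\mu\sigma^2$. Set $x=z=(\Sigma^2,0)$.
   - Repeat $N_j=\lceil\frac2\alpha\log(10^4b^3\chi_j(1+\eta^{-1}q^{-j})^2)\rceil$ times, in order:
$$y=\frac{x+\alpha z}{1+\alpha},\quad w=(1-\alpha)z+\alpha y,\quad z\leftarrow\operatorname{Proj}_K\Big(w-\frac{2\alpha}\mu\nabla F(y)\Big),\quad x\leftarrow(1-\alpha)x+\alpha z .$$
   - Set $U_{j+1}=U(x)$.
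3. Return $U_J$.

## 4 Main Theory

### 4.1 Iteration complexity

**Theorem 4.1.** Assume $(\mathrm R_m)$ with $2r\le m\le d$. Let $\Delta\ge h(U_0U_0^\top)$ and $0<\epsilon\le\Delta$. Suppose
$$\|P_0^\perp U^*\|\le R\le\frac{\sigma_r(U^*)}{250}\sqrt{\frac{m-2r+1}\kappa}.$$
The first inequality holds in particular if $D(U_0,U^*)\le R$. Then all iterates of Algorithm 1 lie in $\mathcal P_m$, and $h(X)\le2^{-j}\Delta$ after $j$ stages. With $J=\lceil\log_2(4\kappa\Delta/\epsilon)\rceil$, the output is $\epsilon$-optimal after
$$\lceil3\sqrt\kappa\,\rceil\,\lceil\log_2(4\kappa\Delta/\epsilon)\rceil$$
gradient evaluations.

Define
$$\rho_A=\sqrt{\frac{8\kappa}{\kappa^2+6\kappa+1}},\qquad\rho_B=\sqrt{\frac2{\kappa^2+1}}.$$

**Remark 4.2.** For every $r$, some quadratic loss with condition number at most $\kappa$ on all symmetric matrices has a spurious stationary point of $\mathcal G$ within distance $\rho_A\sigma_r(U^*)$ (Appendix C). The radius in Theorem 4.1 exceeds this by a factor of order $\sqrt{m-2r+1}$. Once $m-2r$ is above an absolute constant, the theorem therefore covers starting points that FGD, AFGD and ScaledGD never leave.

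**Theorem 4.3.** Let $\rho=\min\{\rho_0,\rho_A\}$ under (A), or $\rho=\min\{\rho_0,\rho_B\}$ under (B). Let $\widetilde L\ge L+\|S\|_2/\lambda$ and $\eta\in(0,\frac12]$, and suppose
$$D(U_0,U^*)\le(1-\eta)\rho\,\sigma_r(U^*).$$
Let $\Delta\ge\max\{h(U_0U_0^\top),\mu\rho^2\lambda^2\}$ and $0<\epsilon\le\mu\rho^2\lambda^2$. With $J=\lceil\log_q(2b\mu\rho^2\lambda^2/(\eta\epsilon))\rceil$, Algorithm 2 returns an $\epsilon$-optimal factor after
$$O\Big(\sqrt{\widetilde L/\mu}\,\Big[\log\frac\Delta\epsilon+\log^2\frac1\eta\Big]\Big)$$
evaluations of $\nabla\mathcal G$. The implied constant is absolute.

**Remark 4.4.** With the smallest admissible $\widetilde L$, the rate improves on that of AFGD by a factor of at least $\tau^2$, and by $\tau^3$ when $S=0$. Under (A), we have $\rho=\rho_A$ as soon as $\kappa\ge3.2\cdot10^9$.

### 4.2 Per-iteration complexity

We treat eigendecompositions and scalar root finding as exact operations.

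An iteration of Algorithm 1 evaluates $\nabla\mathcal L$ once. It then computes at most $r+3(n-1)$ leading eigenpairs of each of two matrices. Up to scaling, each is the gradient plus a low-rank matrix plus a multiple of $I$. The iterates need $O(dm)$ storage. The eigenpair computations make an iteration more expensive than one of AFGD.

Algorithm 2 needs only one evaluation of $\nabla\mathcal G$ per iteration. At $x=(A,B)$, put $Z=BA^{-1}$ and $H=\frac12\nabla\mathcal G(U(x))A^{-1/2}+\beta Z$. Differentiating (3.1) gives
$$\nabla F(x)=\big(\operatorname{sym}((Q-Z)^\top H),\ P^\perp H\big).$$
The set $K$ is a product of two axis-aligned ellipsoids, so projecting onto it takes two monotone scalar equations. The remaining work is $O(dr^2)$.

### 4.3 Lower bounds on the radius

Consider any randomized algorithm that knows $U_0,\mu,L$ and the singular values of $U^*$. It may query $\mathcal L$ and $\nabla\mathcal L$ at PSD matrices of any rank, and it outputs a $d\times r$ factor.

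Fix a curvature condition. We call a radius $\varrho$ *hard* if there are $\epsilon_0,c_0>0$, independent of $d$, such that the following holds for all large $d$. There is a distribution over instances satisfying that condition and Assumption 2.2, with
$$S=0,\qquad\sigma_1(U^*)=\sigma_r(U^*)=1,\qquad D(U_0,U^*)\le\varrho,$$
on which every such algorithm with $N$ queries is $\epsilon_0$-optimal with probability at most $(N+1)e^{-c_0d}$.

**Theorem 4.5.**

(a) If $2r\le m\le\kappa r/100$, the radius $9\sqrt{m/\kappa}$ is hard under $(\mathrm R_m)$.

(b) If $\kappa\ge16$, every radius larger than $\sqrt r\,\rho_A$ is hard under (A).

**Corollary 4.6.** For $3r\le m\le\kappa r/100$, the largest radius from which subexponentially many PSD queries suffice under $(\mathrm R_m)$ is $\Theta(\sqrt{m/\kappa})\,\sigma_r(U^*)$. Under (A), with $r=1$ and $\kappa\ge3.2\cdot10^9$, the threshold radius is exactly $\rho_A\sigma_r(U^*)$. In both cases an accelerated method attains the stated radius, in the sense of Theorems 4.1 and 4.3.

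The corollary follows by combining the three theorems, since $m-2r+1\ge m/3$ when $m\ge3r$.

## 5 Conclusions and Future Work

Under $(\mathrm R_m)$ with $3r\le m\le\kappa r/100$, acceleration is possible, up to a constant factor, from every radius at which (1.1) can be solved with subexponentially many PSD queries. Under (A), our upper and lower bounds on the radius differ by a factor $\sqrt r$ for large $\kappa$. We leave open how to close this gap for $r>1$, and whether Algorithm 1 can be run at the per-iteration cost of a factored method.

## A Proof of Theorem 4.1

Put $k=r+3(n-1)$. Then $2k\le m$, $n\le k$ and $m-2r+1\le6n$. Within stage $j$, define
$$\Psi(X,Z)=h(X)+\beta\langle P^\perp,X\rangle+\tfrac\mu2\|Z-M^*\|^2 .$$

**Lemma A.1.** Suppose $\beta\Phi(P)\le\Delta_j/4$, $X,Z\in\mathcal P_k$ and $\Psi(X,Z)\le2\Delta_j$. Then the next iterates satisfy $X^+,Z^+\in\mathcal P_k$ and
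$$\Psi(X^+,Z^+)\le(1-\alpha)\Psi(X,Z)+\alpha\Delta_j/4 .$$

*Proof.* Let $\gamma=\sqrt{L\Delta_j/n}$, so that $\beta=9\gamma$. Note that $Y\in\mathcal P_m$. By (2.2), $\|X-M^*\|^2+\|Z-M^*\|^2\le4\Delta_j/\mu$. Hence $L\|X-Y\|^2\le\mu\|X-Z\|^2\le8\Delta_j$.

*Step 1: the gradient has few very negative eigenvalues.* Let $\Pi$ project onto eigenvectors for the $n$ smallest eigenvalues of $\nabla\mathcal L(Y)$. For $t>0$ we have $X+t\Pi\in\mathcal P_m$. Use (2.2), then both sides of (2.1) at $Y$:
$$\begin{aligned}0\le h(X+t\Pi)&\le h(Y)+\langle\nabla\mathcal L(Y),X-Y+t\Pi\rangle+L\|X-Y\|^2+Lt^2n\\&\le h(X)+t\langle\nabla\mathcal L(Y),\Pi\rangle+8\Delta_j+Lt^2n .\end{aligned}$$
Since $h(X)\le2\Delta_j$, the choice $t^2=10\Delta_j/(Ln)$ gives $\langle\nabla\mathcal L(Y),\Pi\rangle\ge-2\sqrt{10}\,\gamma n$. So $-\nabla\mathcal L(Y)$ has at most $n-1$ eigenvalues above $6.4\gamma$.

*Step 2: the rank bound.* Both $Y$ and $\alpha W$ are $\preceq X+\alpha Z$. Thus $LY-G$ and $\alpha LW-G$ are both $\preceq H:=L(X+\alpha Z)-G$. On the range of $P^\perp$, the quadratic form of $H$ equals that of
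$$LP^\perp(X+\alpha M^*)P^\perp+\alpha L(Z-M^*)-\nabla\mathcal L(Y)-9\gamma I .$$
We count the large eigenvalues of each term.

- The first term is PSD with trace at most $L(2\Delta_j+\Delta_j/4)/\beta=n\gamma/4$. It has at most $n-1$ eigenvalues above $\gamma/4$.
- The second has Frobenius norm at most $2\gamma\sqrt n$. It has at most $n-1$ eigenvalues above $2\gamma$.
- By Step 1, the third has at most $n-1$ eigenvalues above $6.4\gamma$.

Since $0.25+2+6.4<9$, the form of $H$ is negative definite on a subspace of codimension at most $r+3(n-1)=k$. Hence $X^+,Z^+\in\mathcal P_k$.

*Step 3: contraction.* Let $f=\mathcal L+\beta\langle P^\perp,\cdot\rangle$ and $\widetilde X=(1-\alpha)X+\alpha Z^+$. Then $\widetilde X\succeq0$ and $\widetilde X-Y=\alpha(Z^+-W)$.

By Step 2, (2.1) applies to $(X^+,Y)$. Moreover, $X^+$ minimizes the resulting quadratic upper model over the whole PSD cone. Comparing it with $\widetilde X$ gives
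$$f(X^+)\le f(Y)+(1-\alpha)\langle G,X-Y\rangle+\alpha\langle G,M^*-Y\rangle+\alpha\langle G,Z^+-M^*\rangle+\tfrac\mu2\|Z^+-W\|^2 .$$
By the projection inequality for $Z^+$, the last two terms sum to at most $\frac\mu2(\|W-M^*\|^2-\|Z^+-M^*\|^2)$. Also,
$$\|W-M^*\|^2\le(1-\alpha)\|Z-M^*\|^2+\alpha\|Y-M^*\|^2 .$$
Apply the lower bound in (2.1) to $(X,Y)$ and to $(M^*,Y)$. The terms in $\|Y-M^*\|^2$ cancel, leaving $\Psi(X^+,Z^+)\le(1-\alpha)\Psi(X,Z)+\alpha\beta\Phi(P)$. ∎

*Proof of the theorem.* We show by induction that, once $P$ and $\beta$ are chosen in stage $j$,
$$X\in\mathcal P_k,\qquad h(X)+\beta\langle P^\perp,X\rangle\le\Delta_j.\tag{A.1}$$
This holds for $j=0$ because $P^\perp U_0=0$. Assume it holds for $j$.

We first check that $\beta\Phi(P)\le\Delta_j/4$. If $\beta\ge324LR^2/n$, then $P=P_0$ and
$$\beta\Phi(P)\le\beta R^2\le\frac{n\beta^2}{324L}=\frac{\Delta_j}4 .$$
Otherwise, the bound on $R$ gives $\beta<324LR^2/n\le\mu\lambda/32$. In this case $PX$ is a best rank-$r$ approximation of $X$, so $\|P^\perp X\|\le\|X-M^*\|$ and $\|P^\perp M^*\|\le2\|X-M^*\|$. Now (2.3) and (2.2) give $\Phi(P)\le8\Delta_j/(\mu\lambda)$, and again $\beta\Phi(P)\le\Delta_j/4$.

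By (A.1) and (2.2), the stage starts with $\Psi\le2\Delta_j$. Lemma A.1 then applies at every step, and the stage ends with
$$\Psi\le(2e^{-3}+\tfrac14)\Delta_j\le\Delta_{j+1}.$$
In the next stage $\beta$ is smaller. The projector is either unchanged or replaced by one that minimizes $\langle P^\perp,X\rangle$. This proves (A.1) for $j+1$.

Finally, the best rank-$r$ approximation $X_r$ satisfies $X_r\preceq X$ and $\|X_r-M^*\|\le2\|X-M^*\|$. By (2.2),
$$h(X_r)\le\langle S,X\rangle+2L\|X-M^*\|^2\le4\kappa h(X)\le\epsilon.\qquad∎$$

## B Proof of Theorem 4.3

Under either condition, $(\mathrm R_r)$ holds, $L\rho^2\le8\mu$ and $b\rho^2\le1/6400$.

### B.1 Estimates on the gradient

**Lemma B.1.** Let $M\in\mathcal P_r$ and $E=M-M^*$.

(a) $\lambda_{\max}(\nabla\mathcal L(M))\le\|S\|_2+\frac32L(\lambda+\|E\|)$.

(b) $\lambda_{\min}(\nabla\mathcal L(M))\ge-4\rho^{-1}\sqrt{\mu h(M)}$.

(c) Let $M$ have rank $r$ and range projector $P$. Put $C=P^\perp M^*P^\perp$, $T=E+C$ and $\Phi=\Phi(P)$. For a constant $\nu\in[\mu,2\mu]$,
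$$\langle\nabla\mathcal L(M),T\rangle\ge\nu\,\Phi\,(\lambda-\Phi/\rho^2).$$

*Proof.* (a) Obtain $X_0$ from $M^*$ by deleting one eigenpair with eigenvalue $\lambda$. For a unit vector $v$ and $t=\lambda+\|E\|$, put $X=X_0+tvv^\top\in\mathcal P_r$. Then
$$t\,v^\top(\nabla\mathcal L(M)-S)v=\mathcal B(X,M^*)-\mathcal B(X,M)-\mathcal B(X_0,M^*)+\mathcal B(X_0,M)\le\tfrac L2(2t^2+t^2).$$

(b) Under (A), every unit vector $v$ and every $t\ge0$ satisfy
$$0\le h(M+tvv^\top)\le h(M)+t\,v^\top\nabla\mathcal L(M)v+Lt^2/2 .$$
So $\lambda_{\min}\ge-\sqrt{2Lh(M)}$, and $2L\le16\mu/\rho^2$. Under (B), $\lambda_{\min}\ge-L\|E\|\ge-\kappa\sqrt{2\mu h(M)}$, and $\sqrt2\kappa\le2/\rho$.

(c) We have $P^\perp TP^\perp=0$, $\|E\|^2=\|T\|^2+\|C\|^2$ and $\|C\|\le\Phi$. By (2.3),
$$\|T\|^2\ge2\|P^\perp M^*P\|^2\ge2\lambda\Phi-2\|C\|^2.$$
Since $\langle S,T\rangle=\langle S,M+C\rangle\ge0$, it suffices to bound $\langle\nabla\mathcal L(M)-S,T\rangle$ from below.

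Under (A), let $c_\pm=(L\pm\mu)/2$. Restrict attention to symmetric matrices whose range lies in that of $M+M^*$; this space contains $T$. On its PSD cone, the Bregman divergence of $\mathcal L-\frac{c_+}2\|\cdot\|^2$ has absolute value at most $\frac{c_-}2\|X-Y\|^2$. Interior mollifications of this function therefore have Hessians of operator norm at most $c_-$. So its gradient within this space is $c_-$-Lipschitz on the interior of the cone, and by continuity on the whole cone. It follows that
$$\begin{aligned}\langle\nabla\mathcal L(M)-S,T\rangle&\ge c_+\|T\|^2-c_-\|E\|\|T\|\ge\frac{c_+^2\|T\|^2-c_-^2\|E\|^2}{2c_+}\\&=\frac{\mu L}{\mu+L}\Big(\|T\|^2-\frac{(\kappa-1)^2}{4\kappa}\|C\|^2\Big).\end{aligned}$$
Since $2+(\kappa-1)^2/(4\kappa)=2/\rho_A^2$, the claim holds with $\nu=2\mu L/(\mu+L)$.

Under (B), the same inner product is at least
$$\mu\|E\|^2-L\|E\|\Phi\ge\tfrac\mu2(\|E\|^2-\kappa^2\Phi^2)\ge\tfrac\mu2\big(2\lambda\Phi-(1+\kappa^2)\Phi^2\big).$$
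This gives the claim with $\nu=\mu$. ∎

### B.2 One stage

Call $U=Q\Sigma O^\top$ *good* if it has full rank and, with $A^*=Q^\top M^*Q$,
$$\Phi:=\Phi(QQ^\top)<\rho^2\lambda,\qquad\|\Sigma^{-1}A^*\Sigma^{-1}-I\|\le\tfrac1{10}.$$
Fix a good $U$. Since $\lambda-\Phi\le\lambda_{\min}(A^*)\le\lambda$, we have $0.9\lambda\le\sigma^2\le1.2\lambda$.

Let $K'$ be $K$ with both radii tripled, so that $2x-y\in K'$ whenever $x,y\in K$. Let
$$\Gamma(x',x)=M(x')-M(x)-\mathrm DM(x)[x'-x].$$

**Lemma B.2.** For $x,x'\in K'$,
$$\|x'-x\|\le\|M(x')-M(x)\|\le2\|x'-x\|.$$
The matrix $\Gamma=\Gamma(x',x)$ is PSD, and satisfies $P\Gamma=0$ and $\operatorname{tr}\Gamma\le2\|x'-x\|^2/\lambda$. If $x'-x\in t(K-K)$ with $t\ge0$, then also
$$\operatorname{tr}\Gamma\le160t^2\rho^2\lambda\qquad\text{and}\qquad\operatorname{tr}\Gamma\le18t\rho\|x'-x\|.$$

*Proof.* On $K'$ we have $A\succeq\Sigma^2/2$. Hence $Z=BA^{-1}$ satisfies $\|Z\Sigma\|\le12\rho\sigma$ and $\|Z\|_2\le12\rho$.

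Write $x'-x=(\dot A,\dot B)$. The linear part of $M(\cdot)$ is an isometry and is orthogonal to $BA^{-1}B^\top$. The latter has derivative $\dot BZ^\top+Z\dot B^\top-Z\dot AZ^\top$, of norm at most $\|x'-x\|$ throughout the convex set $K'$. This proves the first claim.

Direct expansion gives
$$\Gamma=(\dot B-Z\dot A)(A')^{-1}(\dot B-Z\dot A)^\top,\qquad\text{so}\qquad\operatorname{tr}\Gamma\le2\|(\dot B-Z\dot A)\Sigma^{-1}\|^2 .$$
The right side is at most $2\sigma^{-2}(\frac12+144\rho^2)\|x'-x\|^2\le2\|x'-x\|^2/\lambda$.

If $x'-x\in t(K-K)$, then $\|\dot B\Sigma^{-1}\|\le4t\rho\sigma$ and $\|\Sigma^{-1}\dot A\Sigma^{-1}\|\le t/3$. Thus $\operatorname{tr}\Gamma\le128t^2\rho^2\sigma^2\le160t^2\rho^2\lambda$. The last claim is the geometric mean of the two bounds. ∎

Let $\bar M$ minimize $\mathcal L+\beta\langle P^\perp,\cdot\rangle$ over $\mathcal P_r$; it exists by (2.2). Comparison with $M^*$ gives
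$$h(\bar M)+\beta\langle P^\perp,\bar M\rangle\le\beta\Phi,\qquad\text{and hence}\qquad\|\bar M-M^*\|\le\lambda/40.\tag{B.1}$$
So $\bar M$ has rank $r$. Let $\bar P$ be its range projector, and put $\bar\Phi=\Phi(\bar P)$.

**Lemma B.3.** We have $\bar M=M(\bar x)$ for some $\bar x\in K$. Moreover, for $p\in(0,1)$,
$$\Phi\le p\rho^2\lambda\quad\Longrightarrow\quad\bar\Phi\le\frac{\rho^2\lambda}{1+q^2(1-p)/p}.$$

*Proof.* By (B.1), $\bar A=Q^\top\bar MQ$ satisfies $\|\Sigma^{-1}\bar A\Sigma^{-1}-I\|\le\frac1{10}+\frac1{36}<\frac16$. Also $\operatorname{tr}(\bar B\bar A^{-1}\bar B^\top)\le\Phi$, so $\|\bar B\Sigma^{-1}\|^2\le\frac76\Phi\le4\rho^2\sigma^2$. Thus $\bar x\in K$.

Let $\bar C$ and $\bar T$ be the matrices of Lemma B.1(c) at $\bar M$. Stationarity gives $(\nabla\mathcal L(\bar M)+\beta P^\perp)\bar P=0$. Since $\bar P^\perp\bar T\bar P^\perp=0$,
$$\langle\nabla\mathcal L(\bar M),\bar T\rangle=-\beta\langle P^\perp,\bar T\rangle=\beta\big(\Phi-\bar\Phi+\langle P,\bar C\rangle-\langle P^\perp,\bar M\rangle\big).$$
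Now $\bar C\preceq\frac\lambda{40}\bar P^\perp$, $\bar M\succeq\frac{39\lambda}{40}\bar P$ and $\operatorname{tr}(P\bar P^\perp)=\operatorname{tr}(P^\perp\bar P)$. Therefore
$$\langle\nabla\mathcal L(\bar M),\bar T\rangle\le\beta(\Phi-\bar\Phi).\tag{B.2}$$

We bound the left side from below in two ways. First, $\langle\nabla\mathcal L(\bar M),\bar M-M^*\rangle\ge0$ by (2.1). Also, Lemma B.1(b) and (B.1) give $\lambda_{\min}(\nabla\mathcal L(\bar M))\ge-4\sqrt{\mu\beta\lambda}\ge-\beta/2$. So the left side of (B.2) is at least $-\beta\bar\Phi/2$, and $\bar\Phi\le2\Phi$.

Second, put $\varphi=\bar\Phi/(\rho^2\lambda)\le2$ and $a=\nu\lambda/\beta\in[\frac1{1.2b},\frac12]$. Lemma B.1(c) and (B.2) give
$$\varphi+a\varphi(1-\varphi)\le p<1 .$$
For $\varphi\in[1,2]$ the left side equals $1+(\varphi-1)(1-a\varphi)\ge1$, which is impossible. So $\varphi<1$, and then $\varphi\le p$. It follows that $\varphi\le p/(1+a(1-p))$. This implies the claim because $1+a\ge q^2$. ∎

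Put $e(x)=F(x)-F(\bar x)$. This is nonnegative wherever $A\succ0$, and $\nabla F(\bar x)=0$.

**Lemma B.4.** We have $e(x)\ge\frac\mu2\|x-\bar x\|^2$ on $K$. After $N$ inner iterations,
$$e(x)\le\tfrac32(1-\alpha/2)^N\,h(UU^\top).$$

*Proof.* Let $x,y\in K'$ with $x-y\in t(K-K)$. The chain rule gives
$$\mathcal B_F(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle=\mathcal B(M(x),M(y))+\langle\nabla\mathcal L(M(y))+\beta P^\perp,\Gamma(x,y)\rangle .$$

*Lower model.* By (B.1), $h(M(y))\le e(y)+\beta\rho^2\lambda$. Lemma B.1(b) then gives
$$\beta+\lambda_{\min}(\nabla\mathcal L(M(y)))\ge\frac\beta2-\frac4\rho\sqrt{\mu e(y)}\ge-\frac{8\mu\,e(y)}{\beta\rho^2}.$$
Use Lemma B.2 and $1280\mu\lambda/\beta\le1/20$ to get
$$\mathcal B_F(x,y)\ge\tfrac\mu2\|x-y\|^2-\tfrac{t^2}{20}e(y).\tag{B.3}$$
Taking $y=\bar x$ proves the first claim.

*Upper model.* We have $\|M(y)-M^*\|\le2\|y-\bar x\|+\lambda/40$. Lemma B.1(a) therefore gives
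$$\beta+\lambda_{\max}(\nabla\mathcal L(M(y)))\le(2+1.2b)\widetilde L\lambda+3L\|y-\bar x\|.$$
By Lemma B.2,
$$\mathcal B_F(x,y)\le(6+2.4b)\widetilde L\|x-y\|^2+54L\rho t\|y-\bar x\|\|x-y\|.$$
Since $L\rho^2\le8\mu$, the last term is at most $\mu t^2\|y-\bar x\|^2+5832L\|x-y\|^2$. Using $3b\widetilde L=\mu/(4\alpha^2)$, we obtain
$$\mathcal B_F(x,y)\le\frac\mu{4\alpha^2}\|x-y\|^2+\mu t^2\|y-\bar x\|^2.\tag{B.4}$$

*Contraction.* Let $x,y,z,w\in K$ now be the current iterates, and let $x^+,z^+$ be the next ones. Put $g=\nabla F(y)$ and $V=e(x)+\frac\mu4\|z-\bar x\|^2$. Both $x^+-y=\alpha(z^+-w)$ and $x-y=\alpha(y-z)$ lie in $\alpha(K-K)$. By (B.4),
$$\begin{aligned}e(x^+)\le{}&e(y)+(1-\alpha)\langle g,x-y\rangle+\alpha\langle g,\bar x-y\rangle\\&+\alpha\langle g,z^+-\bar x\rangle+\tfrac\mu4\|z^+-w\|^2+\mu\alpha^2\|y-\bar x\|^2 .\end{aligned}$$
The projection inequality and convexity of the squared norm give
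$$\alpha\langle g,z^+-\bar x\rangle+\tfrac\mu4\|z^+-w\|^2\le\tfrac\mu4\big((1-\alpha)\|z-\bar x\|^2+\alpha\|y-\bar x\|^2-\|z^+-\bar x\|^2\big).$$
Apply (B.3) to $(x,y)$ with $t=\alpha$, and to $(\bar x,y)$ with $t=1$. The total coefficient of $\|y-\bar x\|^2$ is $\mu(\alpha^2-\alpha/4)\le0$. Hence
$$V^+\le(1-\alpha)V+\tfrac\alpha{10}e(y).$$

It remains to bound $e(y)$. Apply (B.4) with base point $x$ to both $y$ and $2x-y$, and add. Since $e(2x-y)\ge0$ and $\|y-x\|\le\alpha\|z-x\|$,
$$e(y)\le2e(x)+\tfrac\mu2\|z-x\|^2+2\mu\alpha^2\|x-\bar x\|^2\le(4+4\alpha^2)e(x)+\mu\|z-\bar x\|^2\le5V .$$
Thus $V^+\le(1-\alpha/2)V$. Initially $x=z=(\Sigma^2,0)$, so $V\le\frac32e(x)\le\frac32h(UU^\top)$. ∎

### B.3 Combining the stages

Let $p_j=1/(1+\eta q^j)$ and $h_j=h(U_jU_j^\top)$. Let $\Phi_j$ be the value of $\Phi$ for $U_j$. We prove by induction that $U_j$ is good and
$$\Phi_j\le p_j\rho^2\lambda,\qquad h_j\le2b\mu\rho^2\lambda^2p_j\quad(\text{the latter for }j\ge1).\tag{B.5}$$

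For $j=0$, we have $\Phi_0\le(1-\eta)^2\rho^2\lambda\le p_0\rho^2\lambda$. After rotating $U^*$, we can write $\Sigma^{-1}Q^\top U^*=I+\Xi$ with $\|\Xi\|\le\rho/(1-\rho)$. Since $\Sigma^{-1}A^*\Sigma^{-1}=(I+\Xi)(I+\Xi)^\top$, the factor $U_0$ is good.

Assume the claim for $j$. Note that $(1-p_j)^{-1}=1+\eta^{-1}q^{-j}$, $p_j\le qp_{j+1}$ and $p_1\ge\frac12$. By Lemma B.4 and the choice of $N_j$, the stage ends with
$$e(x)\le\mu\rho^2\lambda^2p_{j+1}(1-p_j)^2/(40b)^2.\tag{B.6}$$
By (B.1), $h_{j+1}\le e(x)+\beta\Phi_j\le2b\mu\rho^2\lambda^2p_{j+1}$. Then (2.2) gives $\|U_{j+1}U_{j+1}^\top-M^*\|\le\lambda/40$, which implies the second requirement for a good factor.

Let $P'$ be the range projector of $M'=M(x)$. Write $U^*=\bar P^\perp U^*+\bar M\bar M^\dagger U^*$ and use $P'^\perp M'=0$:
$$\sqrt{\Phi_{j+1}}\le\sqrt{\bar\Phi}+\|\bar M-M'\|\,\|\bar M^\dagger U^*\|_2 .$$
We bound the three quantities on the right.

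- Lemma B.3 gives $\bar\Phi\le p_{j+2}\rho^2\lambda$.
- Lemmas B.2 and B.4 give $\|\bar M-M'\|^2\le8e(x)/\mu$.
- By (B.1), $\|\bar M^\dagger U^*\|_2^2=\|\bar M^\dagger M^*\bar M^\dagger\|_2\le2/\lambda$.

With (B.6), these yield
$$\sqrt{\frac{\Phi_{j+1}}{\rho^2\lambda}}\le\sqrt{p_{j+2}}+\sqrt{p_{j+1}}\,\frac{1-p_j}{10b}\le\sqrt{p_{j+1}} .$$
The last step uses $1-p_{j+2}/p_{j+1}=(1-1/q)(1-p_{j+2})\ge(1-p_j)/(5b)$. This completes the induction.

By (B.5), the stated $J$ gives $h_J\le\epsilon$. Finally,
$$\sum_{j<J}N_j=O\big(\alpha^{-1}[J+\log\chi_0+\log^2(1/\eta)]\big),$$
and $J+\log\chi_0=O(\log(\Delta/\epsilon)+\log(1/\eta))$. ∎

## C Proof of Theorem 4.5

**The construction.** Let $Q$ consist of the first $r$ coordinate vectors. Let $W$ be a uniformly random $d\times r$ orthonormal frame with $Q^\top W=0$. For $s\in(0,1)$ and $c=\sqrt{1-s^2}$, put
$$U^*=cQ+sW,\qquad U_0=cQ,\qquad\Omega=QW^\top+WQ^\top,\qquad\Pi=I-QQ^\top-WW^\top .$$
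Then $U^*$ has orthonormal columns and $D(U_0,U^*)\le s\sqrt r$. For parameters $u,v,\vartheta,\zeta\in[0,1]$, define
$$Y=c^2QQ^\top+\vartheta(I-QQ^\top),\qquad V_2=-u\Omega+vWW^\top-\zeta I,$$
$$V_1=V_2+M^*-Y=(cs-u)\Omega+(s^2-\vartheta+v)WW^\top-\vartheta\Pi-\zeta I .$$
Let $a_i=\langle V_i,M^*\rangle$, which will be positive, and set
$$\mathcal L(M)=\tfrac12\|M-Y\|^2-\frac{\langle V_1,M\rangle_+^2}{2a_1}+\frac{\langle V_2,M\rangle_+^2}{2a_2}.$$
Then $\nabla\mathcal L(M^*)=0$.

Let $\|V\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $V$, and put $\theta_i=\|V_i\|_{(k)}^2/a_i$. The function $t\mapsto t_+^2/2$ is convex and $1$-smooth. By von Neumann's trace inequality, (2.1) therefore holds with constants $1-\theta_1$ and $1+\theta_2$ for every pair whose difference has rank at most $k$.

In each part below, we show that at $\zeta=0$ we have $a_i>0$ and $0<(1+\theta_2)/(1-\theta_1)<\kappa$. Introducing $\zeta$ changes $\|V_i\|_{(k)}$ by at most $\zeta\sqrt k$, and changes $a_i$ by $\zeta r$. So these inequalities persist for some $\zeta>0$ independent of $d$. We fix such a $\zeta$ and rescale $\mathcal L$ to have constants $\mu$ and $L$.

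**Parameters for (a).** Take
$$k=2m,\qquad s^2=\frac{81m}{r\kappa},\qquad u=0,\qquad\vartheta=\frac{s^2r}{4k},\qquad v=\frac\vartheta2 .$$
At $\zeta=0$ we have $a_2=rvs^2$ and $\theta_2=r/(8k)\le1/16$. With $g=s^2-\vartheta/2\ge15s^2/16$,
$$a_1=r(2c^2s^2+gs^2)\le2rs^2,\qquad\|V_1\|_{(k)}^2\le r(2c^2s^2+g^2)+k\vartheta^2 .$$
Thus $a_1-\|V_1\|_{(k)}^2\ge rg\vartheta/2-k\vartheta^2\ge7r\vartheta s^2/32$. This gives
$$1-\theta_1\ge\frac{7\vartheta}{64}=\frac{567}{512\kappa}>\frac{17}{16\kappa},$$
as required. So $(\mathrm R_m)$ holds. Assumption 2.2 follows from (2.1) and $\nabla\mathcal L(M^*)=0$.

**Parameters for (b).** Take $k=2r$, and take $s>\rho_A$ arbitrarily close to $\rho_A$. Let $\omega=\sqrt{2c^2/(1+c^2)}$. This is decreasing in $s$ and equals $(\kappa-1)/(\kappa+1)$ at $s=\rho_A$. Set
$$\vartheta=s^2,\qquad u=(1-\omega)cs/2,\qquad v=\omega s^2/2 .$$
At $\zeta=0$, the identity $\omega^2s^2=2c^2(1-\omega^2)$ gives
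$$a_1=rc^2s^2(1+\omega)/\omega,\qquad a_2=rc^2s^2(1-\omega)/\omega,\qquad\|V_1+s^2\Pi\|^2=\omega a_1,\qquad\|V_2\|^2=\omega a_2 .$$

The matrix $V_1+s^2\Pi$ consists of $r$ blocks of size $2\times2$. Each has diagonal $(0,\omega s^2/2)$ and off-diagonal entry $(1+\omega)cs/2$. Both eigenvalues of a block have magnitude at least $s^2$ if
$$(4+2\omega)s^2/c^2\le(1+\omega)^2 .$$
At $s=\rho_A$ we have $s^2/c^2=8\kappa/(\kappa-1)^2$. There the inequality is strict for $\kappa=16$, and by monotonicity for all larger $\kappa$. So it holds for our $s$, and we also have $s<c$.

Consequently, the term $s^2\Pi$ does not contribute to $\|V_1\|_{(2r)}$. Thus $\theta_1=\theta_2=\omega<(\kappa-1)/(\kappa+1)$, which gives (A).

We check Assumption 2.2 for the unscaled loss, with any admissible $\zeta$. Given $M\in\mathcal P_{2r}$, let $t=\langle V_1,M\rangle_+/a_1$ and $Y_t=Y+t(M^*-Y)$. Use $a_1-a_2=2rc^2s^2$ and $x_+^2/(2a_2)\ge tx-t^2a_2/2$ to obtain
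$$\mathcal L(M)-\tfrac12\|Y\|^2\ge\tfrac12\|M\|^2-\langle Y_t,M\rangle+rt^2c^2s^2.\tag{C.1}$$
The matrix $Y_t$ is the direct sum of $(1-t)s^2\Pi$ and $r$ blocks
$$\begin{pmatrix}c^2&tcs\\tcs&s^2\end{pmatrix}.$$
For $t\ge1$, all its positive eigenvalues come from the blocks. For $t\le1$, a block minus $(1-t)s^2I$ has nonnegative diagonal and determinant $t(1-t)s^2(c^2-s^2)\ge0$. So in that case the blocks carry the $2r$ largest eigenvalues.

In both cases, the right side of (C.1) is at least
$$-\tfrac r2(c^4+s^4+2t^2c^2s^2)+rt^2c^2s^2=-\tfrac r2(c^4+s^4).$$
This equals $\mathcal L(M^*)-\frac12\|Y\|^2$. So $M^*$ minimizes $\mathcal L$ over $\mathcal P_{2r}\supseteq\mathcal P_{r+1}$.

**The frame $W$ stays hidden.** Let $\xi=\zeta/4$. Call $M\succeq0$ *blind* if $\operatorname{tr}(W^\top MW)\le\xi^2\operatorname{tr}M$. For blind $M$, Cauchy–Schwarz gives $|\langle\Omega,M\rangle|\le2\xi\operatorname{tr}M$. Hence
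$$\langle V_i,M\rangle\le(2\xi+2\xi^2-\zeta)\operatorname{tr}M\le0 .$$
At such a point, the value and gradient of $\mathcal L$ equal those of $\frac12\|M-Y\|^2$, which does not depend on $W$.

For a fixed unit vector $x$, the variable $\|W^\top x\|^2$ is stochastically dominated by a $\mathrm{Beta}(r/2,(d-2r)/2)$ variable. The moments of the latter are at most those of $\chi_r^2/(d-r)$. Therefore
$$\mathbb E\exp\big((d-r)\|W^\top x\|^2/4\big)\le2^{r/2}.$$
Apply Jensen's inequality over the eigenvectors of a fixed $M\succeq0$, then Markov's inequality. This shows that $M$ fails to be blind with probability at most $2^{r/2}e^{-(d-r)\xi^2/4}$.

Fix the algorithm's random bits and run it on $\frac12\|M-Y\|^2$, rescaled in the same way as $\mathcal L$. Its $N$ queries and its output matrix $\widehat M\in\mathcal P_r$ are independent of $W$. For large $d$, they are all blind except with probability $(N+1)e^{-c_0d}$.

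On that event, the run on $\mathcal L$ is identical, and $\langle V_2,M^*-\widehat M\rangle\ge a_2$. Hence $\|\widehat M-M^*\|^2\ge a_2^2/\|V_2\|_{(2r)}^2$. By (2.2), $h(\widehat M)$ is then bounded below by a positive constant independent of $d$. ∎

**The stationary point in Remark 4.2.** For $\kappa>1$, use the parameters of (b) with $r=1$, $s=\rho_A$ and $\zeta=0$, and delete the term $s^2\Pi$ from $V_1$. Append to both $U^*$ and $U_0$ the same further orthonormal columns, orthogonal to $Q$ and $W$. With $E=M-M^*$, the quadratic
$$\tfrac12\|E\|^2-\frac{\langle V_1,E\rangle^2}{2a_1}+\frac{\langle V_2,E\rangle^2}{2a_2}$$
has Hessian spectrum in $[1-\omega,1+\omega]$, so its condition number is at most $\kappa$. Its gradient at $U_0U_0^\top$ is $-s^2WW^\top$, which annihilates $U_0$. Thus $U_0$ is a nonoptimal stationary point with $D(U_0,U^*)\le\rho_A$.
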